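# Regularity properties of conditional distributions of correspondences without nowhere equivalence: an exact criterion and applications to large games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(T,\mathcal T,\lambda)$ be a complete atomless probability space, let $\mathcal G\subseteq\mathcal F\subseteq\mathcal T$ be fixed $\sigma$-algebras, and let $\Phi$ be an $\mathcal F$-measurable correspondence into a Polish space. We study convexity, closedness, compactness, preservation of closed graphs and purification for the conditional distributions, given $\mathcal G$, of $\mathcal T$-measurable selections. Each property, required of all $\mathcal F$-measurable subcorrespondences of $\Phi$ (closed- or compact-valued where appropriate), is equivalent to one inequality: a rank attached to $\Phi$ is at most a divisibility index of $\mathcal T$ over $\mathcal F$. This contains Otsuka's characterization by nowhere equivalence. For each fixed $\mathcal G$, it gives three different exact conditions for finite, countably infinite and uncountable range spaces. We also characterize, for each compact metric action space, the agent spaces on which all large games with traits have pure-strategy equilibria. This answers a question of Otsuka in the negative.

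## 1. Introduction

This paper is concerned with the set of conditional distributions generated by the selections of a correspondence into a Polish space $X$. Fixed point arguments need this set to be convex, closed or compact, and to depend on parameters with a closed graph. For unconditional distributions and countable $X$, an atomless probability space is enough [6, 16]. For uncountable $X$ it is not. In that case the properties are established on atomless Loeb spaces in [23], and they are shown to be equivalent to saturation in [15].

Three $\sigma$-algebras enter the general problem. Selections are $\mathcal T$-measurable, the correspondence is $\mathcal F$-measurable, and one conditions on $\mathcal G\subseteq\mathcal F$. In [10], regularity is characterized by nowhere equivalence of $\mathcal T$ to $\mathcal F$, for countably generated $\mathcal F$ and uncountable $X$. The strongest result of this kind known to us is due to Otsuka [21, Theorem 3], who allows any $\mathcal F$ and any infinite $X$. His theorem has three restrictions: it treats all $\mathcal G$ at once, it treats all correspondences at once, and it excludes finite $X$. If any one of them is lifted, nowhere equivalence ceases to be necessary.

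Our main result, Theorem 4, lifts all three. We fix $\mathcal G$, an arbitrary Polish space $X$, and a measurable correspondence $\Phi$. Each regularity property holds for all subcorrespondences of $\Phi$ if and only if
$$r_\Phi\le d\quad\text{a.e.}$$
The rank $r_\Phi$ counts the selections whose mixing weights can be recovered from the conditional distribution of the mixture. It does not involve $\mathcal T$. The index $d$ is an explicit function of the conditional atoms of $\mathcal T$ over $\mathcal F$. It involves neither $\Phi$ nor $\mathcal G$, and nowhere equivalence is the case $d=\infty$. The conclusions are also stronger than in [21]: convexity needs no closed values, and preservation of closed graphs needs no compact bound.

Taking $\Phi\equiv X$ gives the exact condition for each triple $\mathcal G\subseteq\mathcal F\subseteq\mathcal T$ and each $X$ (Theorem 6). The conditions of [15], [10] and [21] are special cases. So is the condition for unconditional distributions with arbitrary $\mathcal F$, where it is observed in [21] that nowhere equivalence is too strong.

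The proof builds on classical ideas. The extreme point method is that of [20], and the density property of extreme measures comes from [5, 19]. The rank refines the non-injectivity criterion for Lyapunov measures of [17, 18], which is applied to conditional expectations in [2]. Conditional atoms are studied in [8], and $d\ge2$ is a conditional form of Kakeya's condition on subsums of a series [13]. The main new step is Lemma 11, which bounds the support of an extreme transition probability by the rank.

We apply the criterion to large games with traits. It is proved in [21] that nowhere equivalence guarantees pure-strategy equilibria for every measurable trait space. Whether it is necessary for semi-anonymous games is left open there. We find the necessary and sufficient condition for each compact metric action space, and it is strictly weaker.

Section 2 fixes notation and introduces the index $d$. Section 3 states the main theorem and derives its consequences. Section 4 treats large games. The main theorem is proved in Section 5.

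## 2. Basics

We fix a complete atomless probability space $(T,\mathcal T,\lambda)$, sub-$\sigma$-algebras $\mathcal G\subseteq\mathcal F\subseteq\mathcal T$, and a nonempty Polish space $X$. All sub-$\sigma$-algebras are taken to contain the null sets, and "countably generated" is meant modulo null sets. This loses no generality. Adding null sets does not change conditional distributions, and our counterexamples are built from countably many sets and functions, which have versions measurable for the original $\sigma$-algebra.

The trace of a $\sigma$-algebra $\mathcal H$ on a set $D$ is $\mathcal H^D$. We write $|Y|$ for the number of elements of $Y$, with $|Y|=\infty$ for every infinite set. Lebesgue measure on $[0,1]$ is $m$. We fix a countable algebra $\mathcal B_0$ generating $\mathcal B(X)$; it separates points.

Correspondences have nonempty values. A correspondence $F:T\rightrightarrows X$ is *$\mathcal F$-measurable* if $\operatorname{Gr}(F)\in\mathcal F\otimes\mathcal B(X)$. A *selection* of $F$ is a map $f$ with $f(t)\in F(t)$ a.e.

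Let $\mathcal R^{\mathcal F}(X)$ be the set of $\mathcal F$-measurable transition probabilities from $T$ to $X$, modulo equality a.e. Each such $\kappa$ induces a measure $\lambda\otimes\kappa$ on $\mathcal F\otimes\mathcal B(X)$, and we put
$$I_c(\kappa):=\int_T\int_X c(t,x)\,\kappa(t,dx)\,d\lambda(t).$$
The *weak topology* is generated by the maps $I_c$ with $c$ bounded and $\mathcal F$-Carathéodory, that is, $\mathcal F$-measurable in $t$ and continuous in $x$. It is Hausdorff. Define
$$P:\mathcal R^{\mathcal F}(X)\to\mathcal R^{\mathcal G}(X),\qquad (P\kappa)(\cdot,B)=\mathbb E[\kappa(\cdot,B)\mid\mathcal G].$$
Then $I_c(P\kappa)=I_c(\kappa)$ for bounded $\mathcal G\otimes\mathcal B(X)$-measurable $c$. The map $P$ is affine and continuous.

**Definition 1** ([9])**.** $\mathcal T$ is *nowhere equivalent* to $\mathcal F$ if no $V\in\mathcal T$ with $\lambda(V)>0$ satisfies $\mathcal T^V=\mathcal F^V$.

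We use four standard facts.

**(S1)** If $N\in\mathcal F\otimes\mathcal B(X)$, then its projection on $T$ lies in $\mathcal F$, and $N$ has an $\mathcal F$-measurable selection over that projection [4, Theorems III.22 and III.23]. Also, $N$ belongs to a $\sigma$-algebra generated by countably many rectangles. Hence $N=\{(t,x):(\eta(t),x)\in\Gamma\}$ for an $\mathcal F$-measurable $\eta:T\to2^{\mathbb N}$ and a Borel set $\Gamma\subseteq2^{\mathbb N}\times X$.

**(S2)** For $\kappa\in\mathcal R^{\mathcal F}(X)$ there is an $\mathcal F\otimes\mathcal B([0,1])$-measurable $\xi:T\times[0,1]\to X$ with $\kappa(t)=m\,\xi(t,\cdot)^{-1}$ [14, Lemma 4.22].

**(S3)** Let $Y$ be compact metric. Then $\mathcal R^{\mathcal F}(Y)$ is a compact convex subset of a Hausdorff locally convex space. The map $I_\psi$ is lower semicontinuous whenever $\psi:T\times Y\to[0,\infty]$ is $\mathcal F\otimes\mathcal B(Y)$-measurable and lower semicontinuous in its second variable [3, Theorems 2.2 and 2.3]. By compactness, the topology is generated by the separating family $I_{1_E\otimes\varphi}$, where $E\in\mathcal F$ and $\varphi\in C(Y)$. It is metrizable if $\mathcal F$ is countably generated.

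**(S4)** If $\mathcal T$ is nowhere equivalent to $\mathcal F$, there is a $\mathcal T$-measurable $U:T\to[0,1]$ that has law $m$ and is independent of $\mathcal F$; see [12, Lemma 4.4] and [21, Theorem 1].

We now measure how far $\mathcal T$ is from being nowhere equivalent to $\mathcal F$. The first lemma is the classical decomposition into conditional atoms, arranged by size.

**Lemma 1.** *There is a $\mathcal T$-measurable partition $T_0,T_1,T_2,\dots$ of $T$, with empty cells allowed, such that:*

1. *no $V\subseteq T_0$ of positive measure has $\mathcal T^V=\mathcal F^V$;*
2. *$\mathcal T^{T_n}=\mathcal F^{T_n}$ for $n\ge1$;*
3. *the functions $w_n:=\lambda(T_n\mid\mathcal F)$, $n\ge 0$, satisfy $w_1\ge w_2\ge\cdots$.*

*Proof.* Take a maximal disjoint family $(S_j)$ of sets of positive measure with $\mathcal T^{S_j}=\mathcal F^{S_j}$. It is countable. Let $T_0$ be the complement of its union.

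The functions $v_j=\lambda(S_j\mid\mathcal F)$ have sum at most $1$. So at each $t$ the positive ones can be listed in decreasing order, with ties broken by index. Let $E_{n,j}\in\mathcal F$ be the set where $v_j$ is the $n$th term of the list, and put $T_n=\bigcup_j(S_j\cap E_{n,j})$. For fixed $n$ the sets $E_{n,j}$ are disjoint, which gives (2). The formula $w_n=\sum_jv_j1_{E_{n,j}}$ gives (3). The remaining sets $S_j\cap\{v_j=0\}$ are null, and we add them to $T_0$. ∎

**Definition 2.** Put $s_1:=1$ and $s_n:=1-w_1-\dots-w_{n-1}$. The *divisibility index* of $\mathcal T$ over $\mathcal F$ is the $\mathcal F$-measurable function
$$d(t):=\sup\{k\in\mathbb N:\ k\,w_n(t)\le s_n(t)\text{ for all }n\ge1\}\in\{1,2,\dots,\infty\}.$$

We have $d(t)=\infty$ exactly when $w_1(t)=0$. Thus $\mathcal T$ is nowhere equivalent to $\mathcal F$ if and only if $d=\infty$ a.e.

The next lemma gives the meaning of $d$, and shows that it does not depend on the partition chosen. We write $\mu^{f\mid\mathcal F}$ for the regular conditional distribution of $f$ given $\mathcal F$.

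**Lemma 2.**

*(a) If $\kappa\in\mathcal R^{\mathcal F}(X)$ and $|\operatorname{supp}\kappa(t)|\le d(t)$ a.e., then $\kappa=\mu^{f\mid\mathcal F}$ for some $\mathcal T$-measurable $f:T\to X$.*

*(b) Let $k\in\mathbb N$, and suppose that $d<k$ on a set $D\in\mathcal F$ of positive measure. Then there are a set $D'\in\mathcal F^D$ of positive measure and a probability vector $p\in\mathbb R^k$ such that no $\mathcal T$-measurable partition $V_1,\dots,V_k$ of $D'$ satisfies $\lambda(V_i\mid\mathcal F)=p_i1_{D'}$ for all $i$.*

*Proof.* (a) Apply (S4) to the restricted probability space on $T_0$. This gives $U:T_0\to[0,1]$ such that
$$\mathbb E[1_{T_0}\,g(\cdot,U)\mid\mathcal F]=w_0\int_0^1g(\cdot,u)\,du\tag{1}$$
for every bounded $\mathcal F\otimes\mathcal B([0,1])$-measurable $g$. If $T_0$ is null, any $U$ will do. We construct $f$ separately on each of the $\mathcal F$-measurable sets $\{d=k\}$.

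On $\{d=\infty\}$ we have $w_0=1$. Take $f(t)=\xi(t,U(t))$ with $\xi$ as in (S2), and use (1).

On $\{d=k\}$ with $k$ finite, write $\kappa=\sum_{i=1}^kp_i\delta_{g_i}$ with $\mathcal F$-measurable $p_i$ and $g_i$. To do so, identify $X$ with a Borel subset of $[0,1]$, list the atoms in increasing order, and pad with zero weights.

Define $\mathcal F$-measurable residuals $\rho_{i,n}\ge0$ with $\sum_i\rho_{i,n}=s_n$, starting from $\rho_{i,1}=p_i$. Since $kw_n\le s_n$, there is a first index $i_n$ with $\rho_{i_n,n}\ge w_n$. Set
$$\rho_{i,n+1}=\rho_{i,n}-w_n1_{\{i_n=i\}}.$$
The limits $\rho_i=\lim_n\rho_{i,n}$ are nonnegative and sum to $w_0$.

For $n\ge1$, give a point $t\in T_n$ the label $i_n(t)$. Give $t\in T_0$ the label $i$ for which $\sum_{j<i}\rho_j\le w_0U<\sum_{j\le i}\rho_j$. By (1), label $i$ has conditional probability
$$\sum_{n\ge1}w_n1_{\{i_n=i\}}+\rho_i=p_i.$$
Let $f=g_i$ where the label is $i$.

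(b) Note that $k\ge2$. For some $n$, the inequality $kw_n>s_n$ holds on a subset of $D$ of positive measure. It is equivalent to $s_{n+1}/(k-1)<s_n/k$. So there are a rational $q$ and a set $D'\in\mathcal F^D$ of positive measure with
$$\frac{s_{n+1}}{k-1}<q<\frac{s_n}{k}<w_n\quad\text{on }D'.$$
Put $p_1=1-(k-1)q$ and $p_2=\dots=p_k=q$. Suppose that a partition as in the statement exists.

For $i\ge2$ and $1\le j\le n$, write $V_i\cap T_j=E\cap T_j$ with $E\in\mathcal F^{D'}$. Then $1_Ew_j\le q$, while $w_j\ge w_n>q$ on $D'$. Hence $E$ is null. So $V_1$ contains almost all of $D'\cap(T_1\cup\dots\cup T_n)$. On $D'$ this gives $p_1\ge1-s_{n+1}>1-(k-1)q=p_1$, a contradiction. ∎

## 3. Regular conditional distributions of correspondences

For an $\mathcal F$-measurable correspondence $F:T\rightrightarrows X$, let
$$\mathcal R_F^{(\mathcal T,\mathcal G)}:=\{\mu^{f\mid\mathcal G}: f\text{ is a }\mathcal T\text{-measurable selection of }F\},$$
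$$\mathcal K_F:=\{\kappa\in\mathcal R^{\mathcal F}(X):\kappa(t,F(t))=1\text{ a.e.}\}.$$
A monotone class argument gives $I_c(\mu^{f\mid\mathcal F})=\int c(t,f(t))\,d\lambda$ for bounded $\mathcal F\otimes\mathcal B(X)$-measurable $c$. Therefore
$$f\text{ is a selection of }F\iff\mu^{f\mid\mathcal F}\in\mathcal K_F.\tag{2}$$
Since $\mu^{f\mid\mathcal G}=P\mu^{f\mid\mathcal F}$, we always have $\mathcal R_F^{(\mathcal T,\mathcal G)}\subseteq P\mathcal K_F$.

We begin by recalling the result to be improved.

**Theorem 3** (Otsuka [21, Theorem 3])**.** *If $X$ is infinite, nowhere equivalence of $\mathcal T$ to $\mathcal F$ is equivalent to each of the following statements, where each is required for every sub-$\sigma$-algebra $\mathcal G$ of $\mathcal F$.*

- **B1** *$\mathcal R_F^{(\mathcal T,\mathcal G)}$ is convex whenever $F$ is $\mathcal F$-measurable and closed-valued.*
- **B2** *It is weakly closed for all such $F$.*
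- **B3** *It is weakly compact whenever $F$ is $\mathcal F$-measurable and compact-valued.*
- **B4** *Property C4 below holds, with $\Phi\equiv X$, for families $(G_z)$ contained in one compact-valued $\mathcal F$-measurable correspondence.*
- **B5** *Every element of $\mathcal R^{\mathcal G}(X)$ equals $\mu^{f\mid\mathcal G}$ for some $\mathcal T$-measurable $f$.*

From now on $\mathcal G$ is fixed. Let $\Phi:T\rightrightarrows X$ be $\mathcal F$-measurable. A *subcorrespondence* of $\Phi$ is an $\mathcal F$-measurable correspondence $F$ with $F(t)\subseteq\Phi(t)$ a.e.

**Definition 3.** Let $f_1,\dots,f_k:T\to X$ be $\mathcal F$-measurable and let $D\in\mathcal F$. The maps are *identifiable on $D$* if the system
$$\sum_{i=1}^kh_i=0,\qquad\mathbb E\Big[\sum_{i=1}^kh_i1_{\{f_i\in B\}}\,\Big|\,\mathcal G\Big]=0\quad\text{for all }B\in\mathcal B(X)\tag{3}$$
has only the zero solution among bounded $\mathcal F$-measurable $h_1,\dots,h_k$ that vanish outside $D$.

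Let $D_k$ be the essential union of the sets on which some $k$ $\mathcal F$-measurable selections of $\Phi$ are identifiable. The *rank* of $\Phi$ is
$$r_\Phi(t):=\sup\{k:t\in D_k\}.$$

Identifiability passes to subfamilies and to $\mathcal F$-measurable subsets of $D$. It forces the $f_i$ to be pairwise distinct a.e. on $D$, as the choice $h_i=-h_j=1_{D\cap\{f_i=f_j\}}$ shows. Thus, up to null sets,
$$T=D_1\supseteq D_2\supseteq\cdots\qquad\text{and}\qquad1\le r_\Phi(t)\le|\Phi(t)|.$$

The following is our main result.

**Theorem 4.** *Let $X$ be any Polish space and let $\Phi:T\rightrightarrows X$ be $\mathcal F$-measurable. The following conditions are equivalent.*

- **RD** *$r_\Phi\le d$ a.e.*
- **C1** *$\mathcal R_F^{(\mathcal T,\mathcal G)}$ is convex for every subcorrespondence $F$ of $\Phi$.*
- **C2** *$\mathcal R_F^{(\mathcal T,\mathcal G)}$ is weakly closed for every closed-valued subcorrespondence $F$ of $\Phi$.*
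- **C3** *$\mathcal R_F^{(\mathcal T,\mathcal G)}$ is weakly compact for every compact-valued subcorrespondence $F$ of $\Phi$.*
- **C4** *Let $Z$ be a metric space and $G:T\times Z\rightrightarrows X$. If every $G_z:=G(\cdot,z)$ is a subcorrespondence of $\Phi$ and every $G(t,\cdot)$ has a closed graph, then $z\mapsto\mathcal R_{G_z}^{(\mathcal T,\mathcal G)}$ has a closed graph.*
- **C5** *(Purification) $\mathcal R_F^{(\mathcal T,\mathcal G)}=P\mathcal K_F$ for every subcorrespondence $F$ of $\Phi$.*

*If RD fails, there is a finite-valued subcorrespondence $F$ for which $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is neither convex nor weakly closed.*

*Proof.* See Section 5. ∎

To apply the theorem we compute the rank. Let $T_{\rm at}$ be the essential union of the sets $D\in\mathcal F$ with $\mathcal F^D=\mathcal G^D$. Let $T_{\rm cg}$ be the essential union of the sets $D\in\mathcal F$ with $\mathcal F^D=(\mathcal G\vee\mathcal C)^D$ for some countably generated $\mathcal C\subseteq\mathcal F$.

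**Lemma 5.** *The following hold almost everywhere.*

1. *$r_\Phi=|\Phi|$ on $T_{\rm at}$.*
2. *$r_\Phi=1$ outside $T_{\rm cg}$. If $X$ is finite or countably infinite, then $r_\Phi=1$ outside $T_{\rm at}$.*
3. *If $X$ is uncountable and $\Phi\equiv X$, then $r_\Phi=\infty$ on $T_{\rm cg}$.*

*Proof.* We first prove the following, for $\mathcal H\subseteq\mathcal F$ and $D\in\mathcal F$.

$(\ast)$ *$\mathcal F^D=\mathcal H^D$ if and only if zero is the only bounded $\mathcal F$-measurable $h$ that vanishes outside $D$ and has $\mathbb E[h\mid\mathcal H]=0$.*

If the traces agree, such an $h$ equals $1_Dh'$ with $h'$ bounded and $\mathcal H$-measurable. Then $\int h^2=\int hh'=0$. For the converse, let $E\in\mathcal F^D$ and put $g=\lambda(E\mid\mathcal H)/\lambda(D\mid\mathcal H)$, with $0/0=0$. The function $1_E-1_Dg$ has zero conditional expectation, so it vanishes. Thus $E=D\cap\{g=1\}$ up to a null set.

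(1) Let $\mathcal F^D=\mathcal G^D$. By (S1), applied in $X^k$, the set $D'=D\cap\{|\Phi|\ge k\}$ lies in $\mathcal F$, and there are $k$ $\mathcal F$-measurable selections of $\Phi$ that are pairwise distinct on $D'$. Let $(h_i)$ solve (3) and vanish outside $D'$. By $(\ast)$, a.e. we have $\sum_ih_i1_{\{f_i\in B\}}=0$ for all $B\in\mathcal B_0$. Since the algebra $\mathcal B_0$ separates points, all $h_i$ vanish.

(2) Let $f_1,f_2$ be identifiable on $D$, and put $\mathcal H=\mathcal G\vee\sigma(f_1,f_2)$. If $\mathbb E[h\mid\mathcal H]=0$, then $(h,-h)$ solves (3). So $(\ast)$ gives $\mathcal F^D=\mathcal H^D$, and $D\subseteq T_{\rm cg}$ a.e. If $X$ is countable, split $D$ into the countably many sets on which $(f_1,f_2)$ is constant. On each of them $\mathcal H$ and $\mathcal G$ have the same trace, so $D\subseteq T_{\rm at}$ a.e.

(3) Let $\mathcal F^D=(\mathcal G\vee\sigma(\eta))^D$, with $\eta:T\to2^{\mathbb N}$ $\mathcal F$-measurable. Choose a Borel injection $\iota:2^{\mathbb N}\times\{1,\dots,k\}\to X$ and set $f_i=\iota(\eta,i)$. In (3), take the Borel sets $B=\iota(B'\times\{i\})$ with $B'\subseteq2^{\mathbb N}$ Borel. This gives $\mathbb E[h_i\mid\mathcal G\vee\sigma(\eta)]=0$, so $h_i=0$ by $(\ast)$. Hence $D\subseteq D_k$ a.e. for every $k$. ∎

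**Theorem 6.** *Let $\Phi\equiv X$, so that C1–C5 concern all $\mathcal F$-measurable correspondences into $X$. For the fixed $\sigma$-algebra $\mathcal G$, each of C1–C5 is equivalent to the following condition.*

- *(a) If $X$ is finite: $d\ge|X|$ a.e. on $T_{\rm at}$.*
- *(b) If $X$ is countably infinite: $\mathcal T$ is nowhere equivalent to $\mathcal G$.*
- *(c) If $X$ is uncountable: $\mathcal T$ is nowhere equivalent to $\mathcal G\vee\mathcal C$ for every countably generated $\mathcal C\subseteq\mathcal F$.*

*Proof.* By Lemma 5, RD is the stated condition in case (a). In case (b) it says that $d=\infty$ on $T_{\rm at}$, and in case (c) that $d=\infty$ on $T_{\rm cg}$. It remains to prove the following, for $\mathcal H\subseteq\mathcal F$.

$(\ast\ast)$ *$\mathcal T$ is nowhere equivalent to $\mathcal H$ if and only if $w_1=0$ a.e. on every $D\in\mathcal F$ with $\mathcal F^D=\mathcal H^D$.*

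If $\int_Dw_1\,d\lambda>0$ for such a $D$, then $V=D\cap T_1$ has positive measure and $\mathcal T^V=\mathcal F^V=\mathcal H^V$.

Conversely, let $\lambda(V)>0$ and $\mathcal T^V=\mathcal H^V$. Put $D=\{\lambda(V\mid\mathcal F)>0\}$, which contains almost all of $V$. Given $E\in\mathcal F$, choose $H\in\mathcal H$ with $E\cap V=H\cap V$. Then $\int_{E\triangle H}\lambda(V\mid\mathcal F)\,d\lambda=0$, so $(E\triangle H)\cap D$ is null. Hence $\mathcal F^D=\mathcal H^D$. Also $\mathcal T^V=\mathcal F^V$, so $V\cap T_0$ is null. Therefore $\lambda(D\setminus T_0)>0$, and $w_1$ does not vanish a.e. on $D$. ∎

**Remark 1.** For trivial $\mathcal G$, case (c) characterizes the regularity of unconditional distributions for arbitrary $\mathcal F$. The condition becomes saturation when $\mathcal F=\mathcal T$, as in [15]. It becomes nowhere equivalence to $\mathcal F$ when $\mathcal F$ is countably generated, as in [10]. Sufficiency in (b) is a conditional form of [6, 16]; for the related finite-dimensional theory of conditional expectations, see [7, 11].

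When $\mathcal G=\mathcal F$, the criterion decides regularity for $\Phi$ alone.

**Corollary 7.**

1. *$\mathcal R_\Phi^{(\mathcal T,\mathcal F)}$ is convex if and only if $|\Phi|\le d$ a.e. The same inequality characterizes weak closedness if $\Phi$ is closed-valued, and weak compactness if $\Phi$ is compact-valued.*
2. *For every Polish space $X$, finite or infinite, each of B1–B5 is equivalent to $d\ge|X|$ a.e.*

*Proof.* If $|\Phi|\le d$, then RD, and hence C1–C5, hold for every $\mathcal G$.

Otherwise RD fails for $\mathcal G=\mathcal F$, by Lemma 5(1). Let $F$ be the finite-valued subcorrespondence given by Theorem 4. By (2),
$$\mathcal R_F^{(\mathcal T,\mathcal F)}=\mathcal R_\Phi^{(\mathcal T,\mathcal F)}\cap\mathcal K_F.$$
The set $\mathcal K_F$ is convex. It is also closed, being the zero set of $I_c$ for $c(t,x)=\min\{1,\operatorname{dist}(x,F(t))\}$. Hence $\mathcal R_\Phi^{(\mathcal T,\mathcal F)}$ is neither convex nor closed. This proves part 1.

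For part 2, take $\Phi\equiv X$. Conditions C1–C5 for every $\mathcal G$ imply B1–B5. If the inequality fails, then $F$ violates B1–B4, and the nonconvexity of $\mathcal R_\Phi^{(\mathcal T,\mathcal F)}$ violates B5. ∎

For infinite $X$, part 2 is Theorem 3. The first example shows that every finite cardinality gives a different condition. The second shows that restricting the correspondence can restore regularity on a Lebesgue space.

**Example 1.** Fix $k\ge2$. Give $T=[0,1]\times\mathbb N$ the completed product of $m$ and the weights $w_n=k^{-1}(1-k^{-1})^{n-1}$. Let $\mathcal F$ be generated by the first coordinate. Then $s_n=kw_n$, so $d\equiv k$. Thus B1–B5 hold exactly when $|X|\le k$, although $T$ is covered by countably many sets on which $\mathcal T$ and $\mathcal F$ coincide.

**Example 2.** Let $T$ be the Lebesgue unit square, let $\mathcal F=\mathcal T$, and let $\mathcal G$ be trivial. Then $d\equiv1$. We claim that $\Phi(x,y)=\{x,y+2\}\subset\mathbb R$ has rank $1$, so that C1–C5 hold.

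Otherwise the selections $x$ and $y+2$ are identifiable on some $D$ of positive measure. By continuity of translation in $L^1$, there are $a,b>0$ and a set $E$ of positive measure such that $E$, $E+(a,0)$, $E+(0,b)$ and $E+(a,b)$ lie in $D$. After shrinking $E$, these four sets are disjoint. The function
$$h=1_E-1_{E+(a,0)}-1_{E+(0,b)}+1_{E+(a,b)}$$
is nonzero and has both marginals zero. So $(h,-h)$ solves (3), a contradiction.

**Remark 2.** For general $\mathcal G$, the reference to subcorrespondences in Theorem 4 cannot be omitted. In the setting of Example 2, the correspondence $\Phi\equiv[0,1]$ has $r_\Phi=\infty>d$. Yet its selections induce all probability measures on $[0,1]$, and these form a compact convex set.

## 4. Applications to large games

We use the model of [21, Section 4]. The action space $A$ is a nonempty compact metric space. The trait space $(S,\mathcal S)$ is any measurable space. The set $\mathcal M(S\times A)$ of probability measures carries the topology generated by the integrals of bounded Carathéodory functions.

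An *$\mathcal F$-measurable large game with traits* consists of an $\mathcal F$-measurable $\alpha:T\to S$ and a strongly $\mathcal F$-measurable map
$$v:T\to C_b(A\times\mathcal M(S\times A)),$$
where the range has the supremum norm. The game is *semi-anonymous* if $(S,\mathcal S)=(T,\mathcal F)$ and $\alpha$ is the identity.

**Definition 4.** A $\mathcal T$-measurable $f:T\to A$ is a *pure-strategy Nash equilibrium* if $f(t)$ maximizes $v_t(\cdot,\lambda(\alpha,f)^{-1})$ over $A$ for a.e. $t$.

**Theorem 8.** *For a fixed compact metric action space $A$, the following are equivalent.*

1. *Every $\mathcal F$-measurable large game with traits, with any trait space, has a pure-strategy Nash equilibrium.*
2. *Every semi-anonymous $\mathcal F$-measurable game has a pure-strategy Nash equilibrium.*
3. *$d\ge|A|$ a.e. on every $D\in\mathcal F$ for which $\mathcal F^D$ is countably generated.*

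*If $A$ is infinite, condition 3 says that $\mathcal T$ is nowhere equivalent to every countably generated sub-$\sigma$-algebra of $\mathcal F$.*

*Proof.* The last sentence follows from $(\ast\ast)$, and 1 $\Rightarrow$ 2 is trivial.

3 $\Rightarrow$ 1. For $\kappa\in\mathcal R^{\mathcal F}(A)$, let $\rho_\kappa$ be the image of $\lambda\otimes\kappa$ under $(t,a)\mapsto(\alpha(t),a)$. The map $\kappa\mapsto\rho_\kappa$ is continuous and sends $\mu^{f\mid\mathcal F}$ to $\lambda(\alpha,f)^{-1}$. Hence $u_t(a,\kappa):=v_t(a,\rho_\kappa)$ defines a strongly $\mathcal F$-measurable map into $C(A\times\mathcal R^{\mathcal F}(A))$. After a change on a null set, its values lie in the closure of a countable set $\{u^n\}$.

The space $A\times\mathcal R^{\mathcal F}(A)$ is compact. By the Stone–Weierstrass theorem, each $u^n$ is a uniform limit of polynomials in the functions $\varphi(a)$ and $I_{1_E\otimes\varphi}(\kappa)$, where $\varphi\in C(A)$ and $E\in\mathcal F$. Only countably many sets $E$ are needed in all. Let $\mathcal G$ be generated by these sets and by $u$. Then $\mathcal G$ is countably generated, and
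$$u_t(a,\kappa)=u_t(a,P\kappa)\quad\text{for all }t,a,\kappa.\tag{4}$$

The space $Z=\mathcal R^{\mathcal G}(A)$ is compact, convex and metrizable. Its inclusion in $\mathcal R^{\mathcal F}(A)$ is continuous, because $I_{1_E\otimes\varphi}=I_{\lambda(E\mid\mathcal G)\otimes\varphi}$ on $Z$. So the best-response correspondence
$$G(t,\nu):=\operatorname*{arg\,max}_{a\in A}u_t(a,\nu),\qquad\nu\in Z,$$
has a closed graph in $\nu$. Each $G_\nu$ is $\mathcal F$-measurable.

Take $\Phi\equiv A$. Since $\mathcal G$ is countably generated, condition 3 gives $r_\Phi\le|A|\le d$ on $T_{\rm cg}$. Outside $T_{\rm cg}$ we have $r_\Phi=1$, by Lemma 5(2). Thus RD holds.

By C1 and C4, the correspondence $\nu\mapsto\mathcal R_{G_\nu}^{(\mathcal T,\mathcal G)}$ has convex values and a closed graph. Its values are nonempty by (S1). The Kakutani–Fan–Glicksberg theorem [1, Corollary 17.55] gives $\nu\in Z$ and a $\mathcal T$-measurable selection $f$ of $G_\nu$ with $\mu^{f\mid\mathcal G}=\nu$. By (4), $u_t(\cdot,\mu^{f\mid\mathcal F})=u_t(\cdot,\nu)$. So $f$ is an equilibrium.

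2 $\Rightarrow$ 3. Suppose that condition 3 fails. Lemma 2(b) gives a finite $k\le|A|$, a probability vector $p\in\mathbb R^k$, and a set $D\in\mathcal F$ of positive measure with two properties. The trace $\mathcal F^D$ is countably generated, and no $\mathcal T$-measurable partition $(V_i)$ of $D$ has $\lambda(V_i\mid\mathcal F)=p_i1_D$ for all $i$.

Let $(E_n)_{n\ge1}$ enumerate a countable algebra of subsets of $D$ that generates $\mathcal F^D$. Choose distinct $a_1,\dots,a_k\in A$ and continuous $\varphi_i:A\to[0,1]$ with $\sum_i\varphi_i=1$ and $\varphi_i(a_i)=1$. For $\rho\in\mathcal M(T\times A)$, define
$$e_{n,i}(\rho):=\int1_{E_n}\otimes\varphi_i\,d\rho-p_i\lambda(E_n),\qquad y_i(t,\rho):=-\sum_n2^{-n}1_{E_n}(t)\,e_{n,i}(\rho),$$
$$v_t(a,\rho):=\sum_i\varphi_i(a)\,y_i(t,\rho)-\operatorname{dist}(a,\{a_1,\dots,a_k\}).$$
Each $e_{n,i}$ is continuous and bounded by $1$. So $v$ is a uniform limit of $\mathcal F$-measurable simple maps, and it defines a semi-anonymous game.

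Suppose that $f$ is an equilibrium, and put $\rho=\lambda(\mathrm{id}_T,f)^{-1}$. Action $a_i$ pays $y_i(t,\rho)$, and every other action pays less than $\max_iy_i(t,\rho)$. Hence the sets $V_i=D\cap\{f=a_i\}$ partition $D$ up to a null set, and
$$e_{n,i}(\rho)=\lambda(V_i\cap E_n)-p_i\lambda(E_n).$$
Almost every agent earns at least $\sum_ip_iy_i(t,\rho)$. Therefore
$$0\le\int_D\sum_i(1_{V_i}-p_i)\,y_i(t,\rho)\,d\lambda=-\sum_n2^{-n}\sum_ie_{n,i}(\rho)^2.$$
So all $e_{n,i}(\rho)$ vanish. This gives $\lambda(V_i\mid\mathcal F)=p_i1_D$, a contradiction. ∎

Recall that $(T,\mathcal T,\lambda)$ is *saturated* if $\mathcal T^D$ is countably generated only for null sets $D$. With $\mathcal F=\mathcal T$, condition 3 is then vacuous, and we obtain the following.

**Corollary 9.** *On a saturated probability space, every $\mathcal T$-measurable large game with traits has a pure-strategy Nash equilibrium, for any compact metric action space and any measurable trait space. This includes all semi-anonymous games.*

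**Remark 3.** It is asked in [21, Remark 4] whether equilibrium existence in all semi-anonymous games implies that $\mathcal T$ is nowhere equivalent to $\mathcal F$. Corollary 9, with $\mathcal F=\mathcal T$, shows that it does not.

**Remark 4.** The game in the proof of Theorem 8 uses a familiar device: it forces an aggregate that no pure profile can produce. Compare [22], and the recent economy without equilibrium in [24, Section 2]. In [24], nowhere equivalence to a countably generated $\sigma$-algebra of social types is shown to characterize the existence of competitive equilibria.

## 5. Proof of Theorem 4

### 5.1. Proof of the sufficiency part of Theorem 4

Embed $X$ homeomorphically as a Borel subset of a compact metric space $\widehat X$. We regard $\mathcal R^{\mathcal F}(X)$ as a subset of $\mathcal R^{\mathcal F}(\widehat X)$, and likewise for $\mathcal G$. These inclusions are continuous and commute with $P$.

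For the next two lemmas, fix a subcorrespondence $F$ of $\Phi$ and some $\kappa_0\in\mathcal K_F$, and put
$$Q:=\{\kappa\in\mathcal K_F:P\kappa=P\kappa_0\}.$$
This set is convex, but it need not be compact.

**Lemma 10.** *$Q$ has an extreme point.*

*Proof.* Represent $\operatorname{Gr}(F)$ by $(\eta,\Gamma)$ as in (S1). The image of $\lambda\otimes\kappa_0$ under $(t,x)\mapsto(\eta(t),x)$ gives mass $1$ to $\Gamma$. Choose compact sets $K_n\subseteq\Gamma$ of mass at least $1-2^{-n}$, and set
$$\psi(t,x):=\sum_{n\ge1}1_{\{(\eta(t),x)\notin K_n\}},\qquad(t,x)\in T\times\widehat X.$$
Then $\psi$ is jointly measurable, lower semicontinuous in $x$, and infinite outside $\operatorname{Gr}(F)$. Also $I_\psi(\kappa_0)\le1$.

By (S3), the set $\widehat Q=\{\kappa\in\mathcal R^{\mathcal F}(\widehat X):P\kappa=P\kappa_0\}$ is compact and convex. The minimizers of $I_\psi$ on $\widehat Q$ form a nonempty compact convex set $Q_0$. The minimum is finite, so $Q_0\subseteq Q$. Since $I_\psi$ is affine, $Q_0$ is a face of $\widehat Q$. The Krein–Milman theorem gives an extreme point of $Q_0$. It is extreme in $\widehat Q$, and hence in $Q$. ∎

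**Lemma 11.** *Every extreme point $\kappa$ of $Q$ satisfies $|\operatorname{supp}\kappa(t)|\le r_\Phi(t)$ a.e.*

*Proof.* The idea is that selections drawn independently from $\kappa$ are almost surely identifiable where they are distinct.

Let $\pi=\lambda\otimes\kappa$. Let $L$ be the space of functions $a(t)+b(t,x)$, with $a$ bounded and $\mathcal F$-measurable, and $b$ bounded and $\mathcal G\otimes\mathcal B(X)$-measurable.

*Step 1: no nonzero $h\in L^\infty(\pi)$ annihilates $L$.* Suppose that $h$ annihilates $L$ and $|h|\le1$. Testing against the functions $a$ shows that
$$\kappa_\pm(t,dx)=(1\pm h(t,x))\,\kappa(t,dx)$$
are transition probabilities. They lie in $\mathcal K_F$. Testing against the functions $b$ shows that $P\kappa_\pm=P\kappa$. Since $\kappa$ is extreme, $h=0$. By the Hahn–Banach theorem, it follows that $L$ is dense in $L^1(\pi)$.

*Step 2: reduction to countably many sets.* Let $\mathcal E$ be the countable algebra generated by the sets $\{\kappa(\cdot,B)>q\}$, with $B\in\mathcal B_0$ and $q$ rational. Put $\mathcal H=\mathcal G\vee\sigma(\mathcal E)$. Then $\kappa$ is $\mathcal H$-measurable, and
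$$D:=\{t:\kappa(t)\text{ is not a Dirac measure}\}=\bigcup_{B\in\mathcal B_0}\{0<\kappa(\cdot,B)<1\}\in\mathcal H.$$
We claim that every bounded $\mathcal F$-measurable $g$ that vanishes outside $D$ is $\mathcal H$-measurable.

Put $g'=g-\mathbb E[g\mid\mathcal H]$, which also vanishes outside $D$. For $B\in\mathcal B_0$, let
$$h(t,x)=g'(t)\big(1_B(x)-\kappa(t,B)\big).$$
This function clearly annihilates every $a$. It annihilates every $b$ because
$$t\mapsto\int(1_B(x)-\kappa(t,B))\,b(t,x)\,\kappa(t,dx)$$
is $\mathcal H$-measurable. By Step 1,
$$0=\int h^2\,d\pi=\int g'(t)^2\,\kappa(t,B)\big(1-\kappa(t,B)\big)\,d\lambda.$$
This holds for every $B\in\mathcal B_0$, so $g'=0$ a.e. on $D$. The claim follows.

*Step 3: sampled selections are identifiable.* Take $\xi$ as in (S2), and put $f_u=\xi(\cdot,u)$. There are countably many functions $\theta=1_{E\times B}$ with $E\in\mathcal E$ and $B\in\mathcal B_0$. For each, choose $\ell_n^\theta\in L$ with $\|\ell_n^\theta-\theta\|_{L^1(\pi)}\le2^{-n}$. Then
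$$\int_0^1\sum_n\int_T|\ell_n^\theta-\theta|(t,f_u(t))\,d\lambda\,du<\infty.$$
By Fubini's theorem, there is a set $W\subseteq[0,1]$ of full measure such that, for $u\in W$, the map $f_u$ is a selection of $F$ and
$$\int_T|\ell_n^\theta-\theta|(t,f_u(t))\,d\lambda\to0\quad\text{for every }\theta.\tag{5}$$

Let $k\ge2$ and $\mathbf u=(u_1,\dots,u_k)\in W^k$. Put
$$D(\mathbf u):=\{t\in D:f_{u_1}(t),\dots,f_{u_k}(t)\text{ are pairwise distinct}\}.$$
We show that $f_{u_1},\dots,f_{u_k}$ are identifiable on $D(\mathbf u)$. Let $(h_i)$ solve (3) and vanish outside $D(\mathbf u)$. By (3) and a monotone class argument,
$$\int\sum_ih_i(t)\,\ell(t,f_{u_i}(t))\,d\lambda=0\quad\text{for all }\ell\in L.$$
For $H\in\mathcal G$, apply this to $\ell=1_H\ell_n^\theta\in L$, and pass to the limit using (5). We get
$$\int_{H\cap E}g_B\,d\lambda=0,\qquad\text{where }g_B:=\sum_ih_i1_{\{f_{u_i}\in B\}}.$$
The sets $H\cap E$ form a $\pi$-system that contains $T$ and generates $\mathcal H$. By Step 2, $g_B$ is $\mathcal H$-measurable. Hence, a.e., $g_B=0$ for all $B\in\mathcal B_0$.

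At such a point $t\in D(\mathbf u)$, choose $B\in\mathcal B_0$ containing $f_{u_i}(t)$ and none of the other $k-1$ values. This gives $h_i(t)=0$. Thus $D(\mathbf u)\subseteq D_k$ up to a null set.

*Step 4: conclusion.* Fix $k\ge2$. The support of $\kappa(t)$ has at least $k$ points if and only if $\kappa(t)^{\otimes k}$ gives positive mass to the tuples with distinct entries. So
$$N:=\{t:|\operatorname{supp}\kappa(t)|\ge k\}\setminus D_k$$
lies in $\mathcal F$, and $m^{\otimes k}\{\mathbf u\in W^k:t\in D(\mathbf u)\}>0$ for each $t\in N$. If $\lambda(N)>0$, Fubini's theorem gives $\mathbf u\in W^k$ with $\lambda(N\cap D(\mathbf u))>0$. This contradicts Step 3. So $N$ is null for every $k$, which proves the lemma. ∎

*Proof of RD $\Rightarrow$ C5.* Given $\kappa_0\in\mathcal K_F$, take an extreme point $\kappa$ of $Q$, by Lemma 10. Lemma 11 and RD give $|\operatorname{supp}\kappa|\le r_\Phi\le d$ a.e. By Lemma 2(a), $\kappa=\mu^{f\mid\mathcal F}$ for some $\mathcal T$-measurable $f$. By (2), $f$ is a selection of $F$. Finally, $\mu^{f\mid\mathcal G}=P\kappa=P\kappa_0$. ∎

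*Proof of C5 $\Rightarrow$ C1.* The set $\mathcal K_F$ is convex and $P$ is affine. ∎

*Proof of C5 $\Rightarrow$ C3.* Let $F$ be compact-valued, so that each $F(t)$ is closed in $\widehat X$. Apply (S3) to the indicator of $(T\times\widehat X)\setminus\operatorname{Gr}(F)$. This shows that $\mathcal K_F$ is closed, hence compact, in $\mathcal R^{\mathcal F}(\widehat X)$.

Let $c$ be an $\mathcal F$-Carathéodory function on $T\times X$ with $|c|\le M$. Extend $M+c$ and $M-c$ from $\operatorname{Gr}(F)$ to $T\times\widehat X$ by the value $2M$. Both extensions are nonnegative, jointly measurable, and lower semicontinuous in $x$. By (S3), $I_c$ is therefore continuous on $\mathcal K_F$ for the topology of $\mathcal R^{\mathcal F}(\widehat X)$. Thus $\mathcal K_F$ is compact in $\mathcal R^{\mathcal F}(X)$, and its continuous image $P\mathcal K_F$ is compact. ∎

*Proof of C5 $\Rightarrow$ C4 and C2.* Let $(z_\gamma,\nu_\gamma)\to(z,\nu)$ be a net in $Z\times\mathcal R^{\mathcal G}(X)$, with $\nu_\gamma=P\kappa_\gamma$ and $\kappa_\gamma\in\mathcal K_{G_{z_\gamma}}$. Passing to a subnet, assume that $\kappa_\gamma\to\kappa$ in $\mathcal R^{\mathcal F}(\widehat X)$. Then $P\kappa=\nu$, so $\pi=\lambda\otimes\kappa$ is concentrated on $T\times X$. By C5, it suffices to show that $N=(T\times X)\setminus\operatorname{Gr}(G_z)$ is $\pi$-null.

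Suppose not. Represent $N$ by $(\eta,\Gamma)$ as in (S1). Choose a compact $K\subseteq\Gamma$ with
$$\varepsilon:=\pi\{(t,x):(\eta(t),x)\in K\}>0.$$
Using a metric on $2^{\mathbb N}\times\widehat X$, put
$$c_n(t,x):=\max\{0,\ 1-n\operatorname{dist}((\eta(t),x),K)\}.$$
These are Carathéodory functions with $I_{c_n}(\kappa)\ge\varepsilon$. So there are indices $\gamma_n$ with
$$\operatorname{dist}(z_{\gamma_n},z)<1/n\qquad\text{and}\qquad I_{c_n}(\kappa_{\gamma_n})>\varepsilon/2.$$

Fix $t$. We claim that $c_n(t,\cdot)$ vanishes on $G(t,z_{\gamma_n})$ for all large $n$. Otherwise, along a subsequence, there are $x_n\in G(t,z_{\gamma_n})$ such that $(\eta(t),x_n)$ converges to a point $(\eta(t),x)\in K$. Then $x\in X$ and $(t,x)\in N$. But the closed graph of $G(t,\cdot)$ gives $x\in G(t,z)$, which is impossible.

Dominated convergence now gives $I_{c_n}(\kappa_{\gamma_n})\to0$, a contradiction. This proves C4. Taking $Z$ to be a single point gives C2. ∎

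### 5.2. Proof of the necessity part of Theorem 4

Suppose that RD fails. Then $D_k\cap\{d<k\}$ has positive measure for some finite $k$. So there are $\mathcal F$-measurable selections $f_1,\dots,f_k$ of $\Phi$ that are identifiable on a set $D\subseteq\{d<k\}$ of positive measure. Take $D'\subseteq D$ and $p$ from Lemma 2(b). Let $g_i=f_i$ on $D'$ and $g_i=f_1$ elsewhere. Put
$$F(t):=\{g_1(t),\dots,g_k(t)\},\qquad\nu:=\sum_ip_i\,\mu^{g_i\mid\mathcal G}.$$
Then $F$ is a finite-valued subcorrespondence of $\Phi$, and $\nu$ lies in the convex hull of $\mathcal R_F^{(\mathcal T,\mathcal G)}$.

We first show that $\nu\notin\mathcal R_F^{(\mathcal T,\mathcal G)}$. Suppose that $\nu=\mu^{f\mid\mathcal G}$ for a $\mathcal T$-measurable selection $f$ of $F$. The sets $V_i=D'\cap\{f=f_i\}$ partition $D'$ up to a null set. The functions
$$h_i=\lambda(V_i\mid\mathcal F)-p_i1_{D'}$$
vanish outside $D'$ and sum to zero. For every Borel set $B$,
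$$\mathbb E\Big[\sum_ih_i1_{\{f_i\in B\}}\,\Big|\,\mathcal G\Big]=\mu^{f\mid\mathcal G}(\cdot,B)-\nu(\cdot,B)=0.$$
Identifiability gives $h_i=0$ for all $i$. This contradicts the choice of $D'$ and $p$.

Next we show that $\nu$ lies in the weak closure of $\mathcal R_F^{(\mathcal T,\mathcal G)}$. Let $c_1,\dots,c_l$ be bounded $\mathcal G$-Carathéodory functions. Since $(T,\mathcal T,\lambda)$ is atomless, Lyapunov's theorem gives a $\mathcal T$-measurable partition $W_1,\dots,W_k$ of $T$ with
$$\int_{W_i}c_j(t,g_i(t))\,d\lambda=p_i\int_Tc_j(t,g_i(t))\,d\lambda\quad\text{for all }i,j.$$
The selection $f$ that equals $g_i$ on $W_i$ satisfies $I_{c_j}(\mu^{f\mid\mathcal G})=I_{c_j}(\nu)$ for all $j$.

Thus $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is neither convex nor weakly closed. Nonconvexity contradicts C1 and C5. Nonclosedness contradicts C2, C3 and, with $Z$ a single point, C4. This completes the proof of Theorem 4. ∎
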